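# Dynamic Pricing with Many Financial Milestones: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

A seller who does not know the demand curve has $n$ periods in which to sell a fixed inventory, and is penalized for missing sales and revenue milestones at $m\le n$ dates. For fixed $m$, Besbes and Maglaras (2012) obtain regret $O(\sqrt n\log^2 n)$ relative to the optimal policy that knows demand. We determine how far this guarantee can be improved. We assume that demand slopes are bounded above and below, that revenue is strongly concave with curvature at most $L$, that targets lie in the elastic price range, that penalties are large enough, and that revenue targets stay slightly below the deterministic optimum. For $m\ge2$, $L$ above a constant, and suitable fixed class parameters, the minimax regret is $\min\{Lm,(Ln)^{1/3},\sqrt n\}$ up to a factor of order $\log^2 n$. Thus the square root is unavoidable when curvature is unrestricted, and a cube root replaces it when curvature is bounded and milestones are frequent. The upper bound is attained by one feedback policy that does not know $L$ and never lowers its price.

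*Key words*: revenue management; dynamic pricing; milestones; feedback; minimax regret; lower bounds

## 1. Introduction

A lender who finances a residential development may check its sales once, every quarter, or every week. Each check gives the developer one more cumulative target to meet. Falling short triggers a penalty, while running far ahead means that units were sold too cheaply. A developer who does not know the demand curve must balance these risks using only observed sales. How does the cost of not knowing demand grow as the checks become more frequent?

Besbes and Maglaras (2012) formulated the pricing problem with such milestones. They showed that the deterministic optimum tracks the most stringent future target, and they turned this rule into a feedback policy that needs no demand model. With inventory and horizon of order $n$, that policy loses $O(\sqrt n\log^2 n)$. Their analysis fixes the number $m$ of milestones, and the constant in their proof grows exponentially in $m$. They also argue heuristically that review policies of their type must lose order $\sqrt n$.

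This paper gives a lower bound for all policies, and a policy that nearly attains it. The answer depends on the number of milestones and on the curvature of the revenue function.

### 1.1. Main Results and Contributions

Let $L\le\infty$ bound the curvature of revenue as a function of the sales rate, and define
$$\Psi=\min\{Lm,\ (Ln)^{1/3},\ \sqrt n\}.\tag{1}$$
Regret is measured against the optimal *stochastic* policy with full information.

Our first contribution is a lower bound of order $\Psi$, for $m\ge2$ and for $L$ and $n$ above fixed constants (Theorem 1). It uses only sales milestones and two demand curves. Under both curves the seller should follow the same sales plan. The curves differ in whether a late correction is cheaper to make by speeding up or by slowing down. An informed seller approaches each milestone from the cheap side, and an uninformed seller cannot tell which side that is. For fixed $L$ and $m\ge n^{1/3}$, the resulting regret of order $n^{1/3}$ persists even after a free price experiment of length $o(n^{4/3})$ (Corollary 1).

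Our second contribution is a policy with regret $O(\Psi\log^2 n)$ for schedules that mix sales and revenue milestones (Theorem 2). For fixed $L$, its regret is $O(n^{1/3}\log^{2/3}n)$ even with a milestone in every period. The policy adds safety margins to the feedback rule of Besbes and Maglaras and applies only its upward adjustments. Several targets may bind at once, and no separation between binding and nonbinding targets is required.

The upper bound uses three conditions beyond those of Besbes and Maglaras: strong concavity, slope bounds over the whole price range, and a margin of $\sqrt n\log n$ between each revenue target and the optimal deterministic revenue. The lower-bound instances satisfy both their assumptions and ours. These instances depend on $n$, so the lower bound concerns guarantees that are uniform over a class of instances.

### 1.2. Literature Review

The closest work is Besbes and Maglaras (2012), from which we take the model and the feedback signal. We know of no later improvement of their bound, and of no lower bound that depends on the number of milestones.

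With known demand and no milestones, a fixed price loses $O(\sqrt n)$ (Gallego and van Ryzin 1994), and re-solving loses $O(\log n)$ (Jasin 2014). Under a third-derivative bound and nondegeneracy, Wang and Wang (2022) show that re-solving is within a constant of the optimal policy. They couple the two policies instead of using the deterministic benchmark, and we do the same with a different coupling.

With unknown demand, Besbes and Zeevi (2009), Broder and Rusmevichientong (2012), and Wang et al. (2014) prove lower bounds of order $\sqrt n$. These bounds come from the difficulty of locating the revenue-maximizing price, which is not needed when inventory is scarce. Locating a price with a prescribed response is a root-finding problem, whose cumulative squared error can be logarithmic (Lai and Robbins 1979). Our lower bound uses the standard two-point method (Tsybakov 2009), with the location of curvature as the hidden feature.

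Cube-root losses arise in pricing for queues with known demand (Kim and Randhawa 2018). The same scale governs Brownian motion near a curved barrier (Groeneboom 1989, Ferrari and Spohn 2005), and these results suggested our exponent. Moving a price in one direction only as far as a confidence bound allows is an idea used in markdown pricing by Jia et al. (2024). Safety buffers for constraints imposed at all times appear in Ao et al. (2024). Our dual construction adapts the classical concave-majorant, or taut-string, solution of problems with cumulative constraints (Veinott 1971).

## 2. Model

The seller has an integer inventory $C$ and an integer horizon $n$. Money is scaled so that prices lie in $[0,1]$. Customers arrive as a Poisson process of rate $\Lambda$ with independent valuations drawn from $F$, so price $p$ induces the sales rate $\lambda(p)=\Lambda(1-F(p))$.

A policy is a price process $p_t$ that is predictable with respect to past sales and independent randomization. It posts price $1$ once the inventory is gone. Write $\lambda_t=\lambda(p_t)$, and let $S(t)$ and $R(t)$ be cumulative sales and revenue.

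### 2.1. Financial Constraints

There are integer dates $0=\tau_0<\tau_1<\dots<\tau_m=n$. Date $\tau_i$ carries a sales target $\xi_i\in[0,C]$ and a revenue target $\zeta_i\ge0$. The seller's payoff is
$$\Pi=R(n)-\sum_{i=1}^m\big[\beta_{1,i}(\xi_i-S(\tau_i))^++\beta_{2,i}(\zeta_i-R(\tau_i))^+\big].$$

### 2.2. Objective

Let $J^\pi$ be the expected payoff of policy $\pi$, and let $J^*$ be its supremum over policies when demand is known. The *regret* of $\pi$ is $J^*-J^\pi$.

Let $\psi=\lambda^{-1}$ and $r(x)=x\psi(x)$. The deterministic problem chooses a rate path to maximize $\int_0^n r(\lambda_t)\,dt$, subject to the inventory and all targets, with sales and revenue replaced by $\int\lambda_t\,dt$ and $\int r(\lambda_t)\,dt$. Its value is $J^d$.

Fix positive constants $\underline K,\bar K,a$, $\sigma\le1$, and $\bar\beta\ge1/\sigma$. Let $L\in[1,\infty]$.

**Assumption 1.** *The function $\lambda$ is continuously differentiable on $[0,1]$, with $\lambda(1)=0$ and $\underline K\le-\lambda'\le\bar K$. For $0\le x<y\le\Lambda$,*
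$$a(y-x)\le r'(x)-r'(y)\le L(y-x).$$

**Assumption 2.** *Some rate $\bar x\in(0,\Lambda)$ satisfies*
$$r'(\bar x)\ge\sigma,\qquad \bar x\ge\sigma+\max\{C/n,\ \max_i\xi_i/\tau_i\},\qquad r(\bar x)\ge\sigma+\max_i\zeta_i/\tau_i.$$
*All penalty parameters lie in $[1/\sigma,\bar\beta]$.*

**Assumption 3.** *The deterministic problem is feasible, and every positive $\zeta_i$ is at most $J^d-\sqrt n\log n$.*

Up to constants, Assumption 2 restates the elasticity and large-penalty conditions of Besbes and Maglaras. The seller does not know $\bar x$. Assumption 3 keeps ordinary demand fluctuations from exhausting the inventory before a revenue target is reached. Under proportional scaling, it holds for large $n$ whenever the problem is feasible and all revenue targets are strictly below $J^d$.

Let $\mathcal R(n,m,L)=\inf_\pi\sup(J^*-J^\pi)$, where the supremum is over instances with at most $m$ dates that satisfy Assumptions 1–3. The policy may know everything except $\lambda(\cdot)$.

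Constants in $O(\cdot)$, $\lesssim$, and $\gtrsim$ depend only on $(\underline K,\bar K,a,\sigma,\bar\beta)$. We write $\ell=\log n$, $x^-=\max\{-x,0\}$, and
$$M(t)=S(t)-\int_0^t\lambda_u\,du,\qquad D(x,y)=r(y)+r'(y)(x-y)-r(x).$$
The quantity $D(x,y)$ is the integral of $|x-z|$ against the measure $-dr'(z)$ over $z$ between $x$ and $y$. In particular, $D(x,y)\ge a(x-y)^2/2$. Note also that $r'(0)=1$ and $\Lambda\le\bar K$.

## 3. A Lower Bound for All Policies

### 3.1. Intuition and Motivation for the Construction

The following discussion is heuristic. A seller who corrects the sales rate by amounts of order $\delta$ can hold cumulative sales within order $1/\delta$ of a plan. Suppose the planned rate falls by $\Delta$ at a milestone. Each unit of surplus or shortfall at that date then costs at least order $\Delta$, for a total of order $\Delta/\delta$.

Now place a rounded kink of size $\Delta$ in the revenue function, at distance $\delta$ from the planned rate. This requires curvature $L\approx\Delta/\delta$. If the kink lies above the planned rate, an informed seller runs slightly ahead and slows down just before the date. If it lies below, she runs slightly behind and then speeds up. In either case she avoids most of the cost. A seller who does not know the side loses order $L$ at each milestone.

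Each milestone needs about $\delta^{-2}$ periods, and there is room for about $1/\Delta$ planned rates. Hence about $(n/L^2)^{1/3}$ such milestones fit in the horizon.

### 3.2. The Bound

**Theorem 1 (Lower Bound).** *Suppose that $\underline K\le2/3$, $\bar K\ge1$, $a\le2$, and $\sigma\le1/8$. There are positive constants $c,L_0,n_0$ such that the following holds for all $n\ge n_0$, $2\le m\le n$, and $L\in[L_0,\infty]$. There exist an inventory, a schedule of sales milestones with at most $m$ dates, and two demand curves $\lambda_+,\lambda_-$, satisfying Assumptions 1–3, such that every policy has regret at least $c\Psi$ under one of the two curves.*

With $L=\infty$, Theorem 1 shows that no policy improves on the exponent $1/2$ of Besbes and Maglaras uniformly over their demand class. With finite $L$, even extensive prior data do not remove the loss.

**Corollary 1 (Prior Data).** *In Theorem 1, fix $L<\infty$ and let $m\ge n^{1/3}$. The two curves then differ by $O(n^{-2/3})$ at every price. For large $n$, the lower bound of order $n^{1/3}$ still holds if the seller may first experiment, at no cost and without using inventory, for $o(n^{4/3})$ periods.*

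Both results are proved in Appendix A.

## 4. A Nearly Matching Upper Bound

### 4.1. The Feedback Pricing Policy

We treat sales and revenue as two accounts $j\in\{S,R\}$. Set
$$X^S=S,\quad X^R=R,\qquad f^S(x)=x,\quad f^R(x)=r(x).$$
The targets are $z_i^R=\zeta_i$ and $z_i^S=\xi_i$, except that $z_m^S=C$. Thus selling out is treated as a final milestone. Let $\bar z^j=\max_i z_i^j/\tau_i$, and define
$$e(u)=(\bar K+6)(\sqrt{u\ell}+\ell),\qquad \bar e(u)=e(u)/u.$$

**Markup Feedback Policy $\pi^\uparrow$**

1. **Launch.** Let $u_0$ be the least positive integer with $\bar e(u_0)\le\sigma/4$. Post the prices $\min\{1,k\sigma/(4\bar K)\}$, $k=1,2,\dots$, for $u_0$ periods each. Stop at the first price whose average revenue per period is at least $\bar z^R+\sigma/2$. Keep that price, and call the current time $t_0$.

At each integer $t\in(t_0,n)$, perform the following steps.

2. **Estimation.** Let $u$ be the time elapsed since $t_0$ or since the last price increase, whichever is later. Set $\hat f^j=[X^j(t)-X^j(t-u)]/u$.

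3. **Feedback signal.** Compute
$$\phi(t)=\min_j\ \min_{i:\tau_i>t}\Big\{\hat f^j-\frac{z_i^j+e(\tau_i-t)-X^j(t)}{\tau_i-t}\Big\}.\tag{2}$$

4. **Price update.** If $\phi(t)\ge2\bar e(u)$, replace the price $p$ by $\min\{1,p+\phi(t)/(2\bar K)\}$. Otherwise keep it.

Sales stop when the inventory runs out. Of the class parameters, the policy uses only $\bar K$ and $\sigma$. It raises the price when the data indicate that the higher price, held from then on, would meet every remaining target.

### 4.2. Performance Analysis

**Theorem 2 (Upper Bound).** *Let Assumptions 1–3 hold and let $n\ge3$. Then*
$$J^*-J^{\pi^\uparrow}\lesssim\bar\Psi:=\min\big\{Lm\log^2n,\ (Ln)^{1/3}\log^{2/3}n,\ \sqrt{n\log n}\big\}.$$
*The price path is nondecreasing. With probability $1-O(n^{-3})$, no milestone after the first $O(\log n)$ periods is missed.*

The proof is in Appendix B. Together, the two theorems give the minimax rate.

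**Corollary 2 (Minimax Regret).** *Under the conditions of Theorem 1,*
$$\Psi\lesssim\mathcal R(n,m,L)\lesssim\Psi\log^2n.$$

**Table 1. Orders of the Bounds on Minimax Regret**

| Regime | Lower bound | Upper bound |
|---|---|---|
| $L\le\sqrt n$ and $m\le(n/L^2)^{1/3}$ | $Lm$ | $Lm\log^2n$ |
| $L\le\sqrt n$ and $m\ge(n/L^2)^{1/3}$ | $(Ln)^{1/3}$ | $(Ln)^{1/3}\log^{2/3}n$ |
| $L\ge\sqrt n$ | $\sqrt n$ | $\sqrt{n\log n}$ |

Up to logarithms, the worst-case cost of not knowing demand grows linearly in the number of milestones and then saturates. We do not close the logarithmic gaps, and we make no claim about smoother demand classes. The hard instances in the last two rows have inventory of order $n$. Those in the first row have inventory of order $L^2m^3$, to be sold over an initial part of the horizon.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Notation introduced in each appendix is local to it.

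### The Instances

Fix the absolute constants
$$\kappa=10^{-6},\qquad A=1024/\kappa,\qquad\theta=1/(17\sqrt A),\qquad\eta=\kappa\theta/2080,$$
and set
$$\Gamma=\min\Big\{\frac L2,\sqrt{\frac n{512A}}\Big\},\qquad k=\min\Big\{m-1,\Big\lfloor\Big(\frac n{512A\Gamma^2}\Big)^{1/3}\Big\rfloor\Big\}.$$
Then $k\ge1$ and $k\Gamma\gtrsim\min\{m\Gamma,(n\Gamma)^{1/3}\}\gtrsim\Psi$. By choosing $L_0$ and $n_0$ large, we may assume that $\Gamma$ exceeds any given constant.

Let $\Delta=1/(16k)$ and $\delta=\Delta/\Gamma$. Choose a multiple $h$ of $16k$ in $[A/\delta^2,2A/\delta^2]$. For $i=1,\dots,k$, define
$$x_i=\tfrac14-(i-1)\Delta\in(\tfrac3{16},\tfrac14],\qquad\tau_i=ih,\qquad\xi_i=h(x_1+\dots+x_i).$$
Set $C=\xi_k$, which is an integer. We have $\tau_k\le512A\Gamma^2k^3\le n$. If $\tau_k<n$, add the date $n$ with zero targets. All revenue targets are zero, and all penalties equal $\beta=1/\sigma\ge8$.

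For the curve with sign $\pm$, let $\varsigma_i=\pm(-1)^i$ and $I_i=x_i+\varsigma_i[\delta,2\delta]$. These intervals are disjoint and lie in $(1/8,3/8)$. Define $r_\pm$ on $[0,1]$, with Lipschitz derivative, by
$$r_\pm(0)=0,\qquad r_\pm'(0)=1,\qquad-r_\pm''=2+\theta\Gamma\sum_i\mathbf 1_{I_i}\quad\text{a.e.}$$
Each $I_i$ lowers the slope by an extra $\theta\Delta$. Let $\lambda_\pm$ be the inverse of $\psi_\pm(x)=r_\pm(x)/x$, restricted to prices in $[0,1]$.

**Lemma 1.** *Both instances satisfy Assumptions 1–3, and $|\lambda_+-\lambda_-|\le3\theta\delta/(2k)\le\delta$. Under any policy, the laws $\mathbb P_\pm$ of the history up to $\tau_k$ have relative entropy at most $1/(8k)$ and total variation distance at most $1/4$.*

**Proof.** We have
$$-\psi_\pm'(x)=x^{-2}\int_0^x z\,(-r_\pm''(z))\,dz\in[1,1+\theta/2].$$
Hence $\lambda_\pm$ is continuously differentiable, $-\lambda_\pm'\in[2/3,1]$, and $\Lambda_\pm\in[2/3,1]$. The curvature lies between $2$ and $2+\theta\Gamma\le L$. Assumption 2 holds with $\bar x=3/8$, because $r_\pm'(3/8)=1/4-\theta/16$ and $r_\pm(3/8)\ge21/128$. The rates $x_1,\dots,x_k$, followed by zero, are feasible, so Assumption 3 holds.

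Let $\chi$ be the convex function that vanishes on $(-\infty,0]$ and has $\chi''=\delta^{-1}\mathbf 1_{[0,\delta]}$. Then
$$r_+(x)-r_-(x)=\theta\Delta\sum_i(-1)^i\big[\chi(x-x_i+2\delta)-\chi(x-x_i-\delta)\big].$$
The brackets lie in $[0,3\delta]$ and are nondecreasing in $i$, so the alternating sum has absolute value at most $3\delta$. It vanishes for $x\le1/8$. Thus $|\psi_+-\psi_-|\le24\theta\Delta\delta=3\theta\delta/(2k)$. The same bound holds for the inverses, because $|\psi_\pm'|\ge1$.

Wherever the demand curves differ, both are at least $1/8$. The likelihood formula for point processes (Brémaud 1981) bounds the relative entropy by
$$\mathbb E_+\int_0^{\tau_k}\Big[\lambda_+\log\frac{\lambda_+}{\lambda_-}-\lambda_++\lambda_-\Big](p_t)\,dt\le8kh\,\|\lambda_+-\lambda_-\|_\infty^2\le\frac{36A\theta^2}k\le\frac1{8k}.$$
Pinsker's inequality gives the total variation bound. □

Let $\bar\lambda_t=x_i$ on $(\tau_{i-1},\tau_i]$. Define the deviation from plan $Z(t)=S(t)-\int_0^t\bar\lambda_u\,du$, and write $Z_i=Z(\tau_i)$. For either curve, let $V=h\sum_ir(x_i)$. Expanding $r$ around $\bar\lambda_t$ and summing by parts gives
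$$V-\mathbb E R(\tau_k)=\mathbb E\int_0^{\tau_k}D(\lambda_t,\bar\lambda_t)\,dt+\sum_{i<k}y_i\,\mathbb EZ_i-r'(x_k)\,\mathbb EZ_k.\tag{A1}$$
Here $y_i=r'(x_{i+1})-r'(x_i)\in[2\Delta,4\Delta]$ and $r'(x_k)\in[0,1]$. We also have
$$\theta\Delta(\varsigma_iu-2\delta)^+\le D(x_i+u,x_i)\le3u^2+\theta\Delta(\varsigma_iu-\delta)^+.\tag{A2}$$
Indeed, the contribution of $I_i$ lies between the two positive-part terms, and the constant curvature contributes $u^2$. At most $2|u|/\Delta$ other intervals contribute, each at most $\theta\Delta|u|$.

### The Uninformed Seller

**Lemma 2.** *Every policy satisfies $(V_+-J_+^\pi)+(V_--J_-^\pi)\ge\kappa\theta k\Gamma/4$.*

**Proof.** The inventory constraint gives $Z_k\le0$, and revenue after $\tau_k$ is at most $|Z_k|$. The penalties total $\beta\sum_iZ_i^-$. Therefore (A1) implies $V_\pm-J^\pi_\pm\ge\mathbb E_\pm G_\pm$, where
$$G_\pm=\int_0^{\tau_k}D_\pm(\lambda_\pm(p_t),\bar\lambda_t)\,dt+\Delta\sum_i|Z_i|.$$
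Both $G_+$ and $G_-$ are nonnegative functions of the history. Put $u_t=\lambda_+(p_t)-\bar\lambda_t$ and $s=\kappa/\delta^2\le h$. The two curves have opposite signs $\varsigma_i$, so (A2) and Lemma 1 give
$$G_++G_-\ge\theta\Delta\sum_iW_i,\qquad W_i=|Z_i|+\int_{\tau_i-s}^{\tau_i}(|u_t|-3\delta)^+dt.$$

We claim that $\mathbb P_+(W_i<\delta s)\le1/2$. Let $N$ count the customers in $(\tau_i-s,\tau_i]$ whose valuation is at least $\psi_+(x_i)$. This variable is Poisson with mean $x_is$ and is independent of $Z(\tau_i-s)$.

Within this window, customers counted by exactly one of $N$ and $S$ arrive with intensity $|u_t|$. Count them until $\int_{\tau_i-s}^t|u_v|\,dv$ reaches $4\delta s$ or the window ends. This count has mean at most $4\delta s$, so it exceeds $16\delta s$ with probability at most $1/4$.

If $W_i<\delta s$, the integral never reaches $4\delta s$. Outside the exceptional event just described, we then have
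$$|Z(\tau_i-s)+N-x_is|\le17\delta s.$$
Every atom of $N$ has mass at most $(x_is)^{-1/2}$. The last event thus has probability at most $(34\delta s+1)/\sqrt{x_is}\le3(34\sqrt\kappa+\delta/\sqrt\kappa)\le1/4$ for large $\Gamma$. This proves the claim.

By Lemma 1, the common part $\mathbb P_+\wedge\mathbb P_-$ gives mass at least $1/4$ to each event $\{W_i\ge\delta s\}$. Hence
$$\mathbb E_+G_++\mathbb E_-G_-\ge\int(G_++G_-)\,d(\mathbb P_+\wedge\mathbb P_-)\ge\frac{\theta\Delta k\delta s}4=\frac{\kappa\theta k\Gamma}4.\qquad\square$$

### The Informed Seller

**Lemma 3.** *For each of the two curves, $V-J^*\le\kappa\theta k\Gamma/16+O(k)$.*

**Proof.** We first ignore the inventory limit. Put $B=\eta/\delta=16\eta k\Gamma$, so that $1\le B^2\le h/2$, and let $t_i=\tau_i-B^2$. In segment $i$, use the rate $x_i+u_t$, where
$$u_t=\begin{cases}\varsigma_i\delta,&\tau_{i-1}<t\le t_i,\\U_i+v(Y_{t-}),&t_i<t\le\tau_i.\end{cases}$$
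Here $U_i$ is $(B-Z(t_i))/B^2$ truncated to $[-1/8,1/8]$, and
$$v(y)=\frac1{y^++8},\qquad Y_t=B+Z(t)-Z(t_i)-U_i(t-t_i).$$
All rates lie in $[1/16,1/2]$ and are therefore available.

*Step 1: The final approach.* The process $Y$ starts at $B$ and satisfies $dY=v(Y)\,dt+dM$. The drift of $g(Y)$ at $Y=y$ is
$$v(y)g'(y)+\lambda_t[g(y+1)-g(y)-g'(y)].$$
This is at most $5/2$ for $g(y)=y^2$, and at most $8y^2+2$ for $g(y)=y^4$. Writing $Y_i$ for the value at $\tau_i$, we obtain $\mathbb EY_i^2\le4B^2$ and $\mathbb EY_i^4\lesssim B^4$.

Now take $g(y)=y^-/8-\log(y^++8)$. Then $g'=-v$, and $g''\le v(y)^2$ almost everywhere on $[y,y+1]$. The drift is therefore at most $-3v(y)^2/4$. Dynkin's formula and Jensen's inequality give
$$\tfrac34\,\mathbb E\int_{t_i}^{\tau_i}v(Y_t)^2dt+\tfrac18\,\mathbb EY_i^-\le\log(2B+8)-\log(B+8)\le\log2.$$
With the Cauchy–Schwarz inequality, this yields
$$\mathbb E\int_{t_i}^{\tau_i}v(Y_t)^2dt\le1,\qquad\mathbb E\int_{t_i}^{\tau_i}v(Y_t)\,dt\le B,\qquad\mathbb EY_i^-\le6.\tag{A3}$$

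*Step 2: Truncation.* Let $\rho_i=Z_i-Y_i$, with $\rho_0=Y_0=0$. Then $|\rho_i|=(|Z(t_i)-B|-B^2/8)^+$. Also
$$Z(t_i)=Z_{i-1}+\varsigma_i\delta(h-B^2)+N_i,\tag{A4}$$
where $N_i$ is a centered Poisson variable with $\mathbb EN_i^4\le4h^2$.

Put $T_i=|Y_{i-1}|+\delta h+|N_i|+B$. Then $\mathbb ET_i^4\lesssim\delta^{-4}$ and $|\rho_i|\le|\rho_{i-1}|+(T_i-B^2/8)^+$. Using $(T-b)^+\le\min\{T^2/b,T^4/b^3\}$, we obtain $\|\rho_i\|_2\lesssim k$ and $\mathbb E|\rho_i|\lesssim k\delta^2$. For large $\Gamma$, these are at most $B$ and $1$, respectively. Thus
$$\|Z_i\|_2\le3B,\qquad\mathbb EZ_i^-\le7.\tag{A5}$$

*Step 3: Costs.* By (A3)–(A5),
$$\mathbb E\int_{\tau_{i-1}}^{\tau_i}u_t^2\,dt\le\delta^2h+\frac{2\,\mathbb E(Z(t_i)-B)^2}{B^2}+2\lesssim1.$$
By (A4), $B^2(\varsigma_iU_i)^+\le B+|Z_{i-1}|+(|N_i|-\delta h/2)^+$. The last term has mean at most $4h^2/(\delta h/2)^3\le32/(A\delta)$. Since $(\varsigma_iu_t-\delta)^+=0$ before $t_i$,
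$$\mathbb E\int_{\tau_{i-1}}^{\tau_i}(\varsigma_iu_t-\delta)^+dt\le5B+\frac{32}{A\delta}.$$

Stopping after $C$ sales removes at most $Z_k^+$ of revenue and changes no penalty. Therefore (A1), (A2), and (A5) give
$$V-J^*\le O(k)+k\theta\Delta\Big(5B+\frac{32}{A\delta}\Big)+12k\Delta B+3B\le O(k)+k\Gamma\Big(65\eta+\frac{32\theta}A\Big).$$
The last parenthesis equals $\kappa\theta/16$. □

**Proof of Theorem 1.** By Lemma 2, one of the curves has $V-J^\pi\ge\kappa\theta k\Gamma/8$. By Lemma 3, the regret under that curve is at least $\kappa\theta k\Gamma/16-O(k)$. For large $\Gamma$, this is at least $\kappa\theta k\Gamma/32\gtrsim\Psi$. □

**Proof of Corollary 1.** Here $k$ has order $n^{1/3}$, so Lemma 1 gives $\|\lambda_+-\lambda_-\|_\infty=O(n^{-2/3})$. By the same entropy calculation, the experiment adds $o(1)$ to the relative entropy bound $1/(8k)$. For large $n$, the total variation distance remains below $1/4$, and Lemma 2 holds with the experiment included in the history. □

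## Appendix B. Proof of Theorem 2

### Overview

We first show that the policy meets its targets and that, for each sales rate, some milestone justifies the time spent above that rate. These milestones define dual multipliers on the realized sample path. We then couple the policy with an arbitrary competitor and use the multipliers to compare the two payoffs. Because the multipliers are chosen after the path is observed, we never need to predict which targets will bind.

### Preliminaries

We may assume that $n$ exceeds any fixed constant. Until the last step, we run $\pi^\uparrow$ without the inventory limit. This system agrees with the real one until the $C$th sale.

For any policy, predictable $|H|\le1$, $\vartheta\in(0,1]$, and $y>0$,
$$\mathbb P\Big(\Big|\int_s^tH\,dM\Big|>\vartheta\bar K\int_s^tH^2du+\frac y\vartheta\Big)\le2e^{-y}.\tag{B1}$$
This follows from the exponential supermartingale of a point process and the inequality $e^z-1-z\le z^2$ for $|z|\le1$.

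Apply (B1) with $H=1$ and $H=p$, taking $y=6\ell$ and $\vartheta=\min\{1,\sqrt{\ell/(t-s)}\}$. A union bound shows that the event
$$\mathcal E=\Big\{\Big|X^j(t)-X^j(s)-\int_s^tf^j(\lambda_u)\,du\Big|\le e(t-s)\ \text{ for both }j\text{ and all integers }0\le s<t\le n\Big\}$$
has probability at least $1-4n^{-4}$. We work on $\mathcal E$ and use three elementary facts:

- For $0<\epsilon\le1$, we have $e(u)\le\epsilon u+O(\ell/\epsilon)$.
- Both $f^j$ have slopes in $[\sigma,1]$ on $[0,\bar x]$.
- Both $f^j(\lambda(p))$ are $\bar K$-Lipschitz in $p$.

Let $\phi^*(t)$ be the signal (2) with $\hat f^j$ replaced by the true rate $f^j(\lambda_t)$. Then $|\phi-\phi^*|\le\bar e(u)$.

**Lemma 4.** *On $\mathcal E$, the following hold.*

(i) *Let $0<d\lesssim1$. While $\phi^*\ge d$ at every review, the sales rate can stay in an interval of positive rates of length $O(d)$ for only $O(\ell/d^2)$ periods.*

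(ii) *There is an integer $t_1\ge t_0$, with $t_1\lesssim\ell$, such that $\lambda_t\le\bar x$ for all $t>t_1$.*

(iii) *$X^j(\tau_i)\ge z_i^j$ for both accounts at all dates after the first $O(\ell)$ periods.*

**Proof.** (i) An increase occurs at the latest when $\bar e(u)\le d/3$, which takes $O(\ell/d^2)$ periods. At every increase, $\phi\ge\max\{2\bar e(u),d-\bar e(u)\}\ge2d/3$. The rate therefore falls by at least $\underline Kd/(3\bar K)$, or falls to zero. It leaves the interval after $O(1)$ increases.

(ii) Since $\psi(\bar x)\ge\sigma/\bar K$, some launch price is at most $\psi(\bar x)$. The largest such price has revenue rate at least $r(\bar x)-\sigma/4\ge\bar z^R+3\sigma/4$, and passes the test if it is reached. Thus $t_0\lesssim\ell$. The selected price has sales rate at least $\bar x$ and revenue rate at least $\bar z^R+\sigma/4$.

By concavity, $f^j\ge\bar z^j+\sigma/4$ at all rates between $\bar x$ and the selected rate. As long as the rate is at least $\bar x$, we therefore have, at integer times,
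$$X^j(t)\ge(\bar z^j+\sigma/8)t-O(\ell).\tag{B2}$$
Once $t$ exceeds a suitable multiple of $\ell$, each fraction in (2) is then at most $\bar z^j+\sigma/8$. Hence $\phi^*\ge\sigma/8$, and part (i) applies.

(iii) If no increase occurs in $(t_0,\tau_i)$, use (B2). Otherwise let $t$ be the last such increase. The true rate of account $j$ at the new price is at least
$$\hat f^j-\bar e(u)-\phi(t)/2\ \ge\ \hat f^j-\phi(t)\ \ge\ \frac{z_i^j+e(\tau_i-t)-X^j(t)}{\tau_i-t}.$$
This price is held until $\tau_i$, so the target is met on $\mathcal E$. □

Define the slack $s_i=\min_j\{X^j(\tau_i)-z_i^j\}$, let $j(i)$ attain the minimum, and put $s_0=0$. Since $z_i^j\lesssim\tau_i$, Lemma 4(iii) gives $|s_i|\le s_i+O(\ell)$. It also gives $S(n)\ge C$ and a total penalty of $O(\ell^2)$.

### Relation to the Milestones

For $0<x<\bar x$, define
$$\gamma(x)=\min_{0\le i\le m}\Big\{|s_i|+\int_0^{\tau_i}(x-\lambda_t)^+dt+\int_{\tau_i}^n(\lambda_t-x)^+dt\Big\}.\tag{B3}$$
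This is small when the sales rate crosses $x$ near a date with little slack. Equivalently,
$$\gamma(x)=\int_0^n(\lambda_t-x)^+dt-\max_{0\le i\le m}\Big\{\int_0^{\tau_i}\lambda_t\,dt-|s_i|-x\tau_i\Big\}.\tag{B4}$$
Let $\nu(I)$ be the total time during which $\lambda_t\in I$.

**Lemma 5.** *On $\mathcal E$, for all $x\in(0,\bar x)$ and $\epsilon\in(0,1]$,*
$$\gamma(x)\lesssim\ell/\epsilon+\epsilon\,\nu((x,x+3\epsilon]).$$

**Proof.** Call the right-hand side $\Xi$. If $x+3\epsilon\ge\bar x$, take $i=0$ in (B3) and use Lemma 4(ii). So assume $x+3\epsilon<\bar x$.

Choose $b\lesssim\ell/\epsilon$ such that $e(u)\le\sigma\epsilon u+b$ for all $u$. Call an integer time $t$ *clear* if
$$X^j(t)+f^j(x+\epsilon)(\tau_i-t)\ge z_i^j+2b\quad\text{for both }j\text{ and all }\tau_i>t.$$
Time $n$ is clear. Let $\rho$ be the first integer in $[t_1,n]$ that is clear or after which the rate is at most $x+3\epsilon$.

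Consider a review $t>\rho$ with $\lambda_t>x+3\epsilon$. Rates are nonincreasing, so $\rho$ is clear and
$$X^j(t)\ge X^j(\rho)+f^j(x+\epsilon)(t-\rho)-b.$$
Each fraction in (2) is thus at most $f^j(x+\epsilon)+\sigma\epsilon\le f^j(x+2\epsilon)$. It follows that
$$\phi^*(t)\ge\sigma(\lambda_t-x-2\epsilon)\ge\sigma(\lambda_t-x)/3.$$
For $d=3\epsilon,6\epsilon,12\epsilon,\dots$, Lemma 4(i) shows that $\lambda_t-x\in(d,2d]$ for only $O(\ell/d^2)$ periods after $\rho$. Summing over $d$ gives
$$\int_\rho^n(\lambda_t-x)^+dt\lesssim\Xi.\tag{B5}$$

If $\rho=t_1$, take $i=0$ in (B3). Otherwise $\rho-1$ is not clear, and $\lambda_t>x$ for $t\le\rho$. Let $(i,j)$ violate the clearance condition at $\rho-1$. Then $\tau_i\ge\rho$, and
$$\begin{aligned}s_i&\le\int_{\rho-1}^{\tau_i}\big[f^j(\lambda_t)-f^j(x+\epsilon)+\sigma\epsilon\big]dt+3b\\&\le\int_{\rho-1}^{\tau_i}\big[f^j(\lambda_t)-f^j(x)\big]dt+3b\\&\le\int_{\rho-1}^n(\lambda_t-x)^+dt-\sigma\int_0^{\tau_i}(x-\lambda_t)^+dt+3b.\end{aligned}$$
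By (B5) and $|s_i|\le s_i+O(\ell)$, all three terms in (B3) are $O(\Xi)$ for this $i$. □

Let $\omega=-dr'$ on $(0,\bar x)$. This measure has no atoms and has total mass at most one.

**Lemma 6.** *On $\mathcal E$, $\int\gamma\,d\omega\lesssim\bar\Psi$.*

**Proof.** For constant $\epsilon$, Lemma 5 and Fubini's theorem give
$$\int\gamma\,d\omega\lesssim\ell/\epsilon+\epsilon n\min\{L\epsilon,1\}.$$
The choice $\epsilon=\sqrt{\ell/n}$ gives the third term of $\bar\Psi$. For finite $L$, the choice $\epsilon=(\ell/(Ln))^{1/3}$ gives the second. For the first, it suffices to show that $\int_0^{\bar x}\gamma(x)\,dx\lesssim m\ell^2$.

The maximum in (B4) is piecewise linear in $x$, with at most $m$ kinks. Let $d(x)$ be the distance from $x$ to the set consisting of these kinks, $0$, and $\bar x$. Between consecutive points of that set, $\gamma''=\nu$ as distributions. On each such interval, $d^2$ and its derivative vanish at the endpoints, and $(d^2)''\le2$ as a distribution. Since $\gamma\ge0$, two integrations by parts give
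$$\int_{(0,\bar x)}d(z)^2\,\nu(dz)\le2\int_0^{\bar x}\gamma(x)\,dx.\tag{B6}$$

Let $\alpha\le\min\{1/6,1/\bar K\}$. Where $d(x)<1/n$, use $\gamma\le\bar Kn$, which contributes $O(m)$ to the integral. Elsewhere apply Lemma 5 with $\epsilon=\alpha d(x)$.

If $z\in(x,x+3\alpha d(x)]$, then $z<\bar x$ and $d(x)\le2d(z)$. Hence $\epsilon\le2\alpha d(z)$, and $x$ lies within $6\alpha d(z)$ of $z$. Fubini's theorem and (B6) yield
$$\int_0^{\bar x}\gamma\,dx\lesssim\frac{m\ell^2}\alpha+\alpha^2\int_{(0,\bar x)}d^2\,d\nu\lesssim\frac{m\ell^2}\alpha+\alpha^2\int_0^{\bar x}\gamma\,dx.$$
The hidden constants do not depend on $\alpha$. For a small constant $\alpha$, the last term is absorbed on the left. □

### Multipliers for the Realized Path

The maximizing index in (B4) is nonincreasing in $x$. There are therefore numbers
$$\bar x=\mu_0\ge\mu_1\ge\dots\ge\mu_{m+1}=0$$
such that index $i$ attains (B3) for $x\in(\mu_{i+1},\mu_i)$. Put $\Delta_i=r'(\mu_{i+1})-r'(\mu_i)$. We extend any sequence indexed by dates to a function of time by giving it its $i$th value on $(\tau_{i-1},\tau_i]$.

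Integrate (B3) against $\omega$. The slack terms give $\sum_i\Delta_i|s_i|$. A time $t>t_1$ contributes
$$\int_{x<\mu_t}(x-\lambda_t)^+\omega(dx)+\int_{x>\mu_t}(\lambda_t-x)^+\omega(dx)=D(\lambda_t,\mu_t).$$
Since $D$ is bounded and $t_1\lesssim\ell$, Lemma 6 implies
$$\int_0^nD(\lambda_t,\mu_t)\,dt+\sum_{i=1}^m\Delta_i|s_i|\lesssim\bar\Psi.\tag{B7}$$

Set $w_{m+1}=c_{m+1}=1$. For $i=m,\dots,1$, define recursively:

- If $j(i)=S$, let $w_i=w_{i+1}$, $c_i=w_ir'(\mu_i)$, and $y_i=c_{i+1}-c_i$. Put $\beta_i=1$.
- If $j(i)=R$, let $c_i=c_{i+1}$, $w_i=c_i/r'(\mu_i)$, and $y_i=w_i-w_{i+1}$. Put $\beta_i=1/\sigma$.

In both cases $c_i=w_ir'(\mu_i)$. The sequence $w$ is nonincreasing, $c$ is nondecreasing, and $r'(\mu_i)\in[\sigma,1]$. Moreover, $y_i$ equals $w_{i+1}\Delta_i$ in the first case and $w_{i+1}\Delta_i/r'(\mu_i)$ in the second. Consequently,
$$1\le w_i\le1/\sigma,\qquad\sigma\le c_i\le1,\qquad\Delta_i\le y_i\le\Delta_i/\sigma^2,\qquad y_i\le(1-\sigma)\beta_i.\tag{B8}$$
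In particular $\sum_iy_i\lesssim1$, and (B7) gives
$$Q:=\int_0^nw_tD(\lambda_t,\mu_t)\,dt+\sum_iy_i|s_i|\lesssim\bar\Psi.\tag{B9}$$

Let $q_i=\psi(\mu_i)$ and $g_i=w_iq_i-c_i$. Then $g_{m+1}=0$ and $|g_i|\lesssim1$. Since $|q_i-q_{i+1}|\le\Delta_i/(a\underline K)$, we also have $|g_i-g_{i+1}|\lesssim y_i$.

Define $\Phi_k=w_{k+1}R(\tau_k)-c_{k+1}S(\tau_k)$. Its increments are
$$\Phi_i-\Phi_{i-1}=\int_{\tau_{i-1}}^{\tau_i}(w_ip_t-c_i)\,dS(t)-y_iX^{j(i)}(\tau_i).$$
Substitute $dS=\lambda_t\,dt+dM$, use $c_i=w_ir'(\mu_i)$, and sum by parts. This gives
$$\Phi_k=H_k-\int_0^{\tau_k}w_tD(\lambda_t,\mu_t)\,dt-\sum_{i\le k}y_is_i+I_k+g_{k+1}M(\tau_k)+\sum_{i\le k}(g_i-g_{i+1})M(\tau_i),\tag{B10}$$
where
$$H_k=\int_0^{\tau_k}[w_tr(\mu_t)-c_t\mu_t]\,dt-\sum_{i\le k}y_iz_i^{j(i)},\qquad I_k=\int_0^{\tau_k}w_t(p_t-q_t)\,dM.$$
All integrals here are pathwise Stieltjes integrals, so the multipliers need not be adapted.

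Now consider any competing path that respects the inventory, and mark its quantities with tildes. Keep the same $\mu,w,c,y,q,g$, and $j(i)$, and put $\tilde s_i=\tilde X^{j(i)}(\tau_i)-z_i^{j(i)}$. Identity (B10) holds for this path with the same $H_k$. Its payoff satisfies
$$\tilde\Pi\le\tilde\Phi_m+C-\sum_i\beta_i\tilde s_i^-.$$
Indeed, $\tilde R(n)=\tilde\Phi_m+C-(C-\tilde S(n))$. The term $C-\tilde S(n)$ accounts for the artificial target $z_m^S=C$, and the actual penalties account for the other targets.

By (B8), $y_i\tilde s_i+\beta_i\tilde s_i^-\ge\sigma y_i|\tilde s_i|$. Subtracting the two versions of (B10) at $k=m$ therefore gives
$$\tilde\Pi\le\Phi_m+C+Q-\sigma\tilde Q+|I_m|+|\tilde I_m|+O\Big(\sum_iy_i|\tilde M(\tau_i)-M(\tau_i)|\Big).\tag{B11}$$

### Control of the Noise

**Lemma 7.** *Fix $\alpha\in(0,1]$. There is a constant $\mathscr C_\alpha$ with the following properties.*

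(i) *Under any policy, with probability $1-O(n^{-3})$,*
$$\Big|\int_0^{\tau_k}(p_t-q_t)\,dM\Big|\le\alpha\int_0^n(p_t-q_t)^2dt+\mathscr C_\alpha\bar\Psi$$
*simultaneously for all $k$ and all nondecreasing $q:(0,n]\to[0,1]$ that are constant on each $(\tau_{i-1},\tau_i]$.*

(ii) *Any two policies can be coupled so that, with probability $1-O(n^{-3})$,*
$$|\tilde M(t)-M(t)|\le\alpha|\tilde S(t)-S(t)|+\mathscr C_\alpha\ell\quad\text{for all }t\le n.$$

**Proof.** (i) Fix an integer $J\le n$. By (B1) and a union bound, with probability $1-O(n^{-3})$ the event $\mathcal E$ holds and
$$\Big|\int_s^t(p_u-z)\,dM\Big|\le\frac\alpha2\int_s^t(p_u-z)^2du+\mathscr C_\alpha\ell$$
for all integers $s<t\le n$ and all $z\in\{0,1/J,\dots,1\}$.

Round $q$ down to this grid to obtain $\underline q$. It is constant on each of $P\le\min\{m,J+1\}$ intervals with integer endpoints. Hence
$$\Big|\int_0^{\tau_k}(p_t-\underline q_t)\,dM\Big|\le\alpha\int_0^n(p_t-q_t)^2dt+n/J^2+\mathscr C_\alpha P\ell.$$
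On each of these intervals, $q-\underline q$ is nondecreasing with values in $[0,1/J]$. Summation by parts bounds its integral against $M$ by $e(u)/J$, where $u$ is the length of the interval. The sum of these bounds is
$$O\big((\sqrt{Pn\ell}+P\ell)/J\big)=O(n/J^2+P\ell).$$
Choose the better of $J=n$ and $J=\lceil(n/\ell)^{1/3}\rceil$, a choice that depends only on $m$ and $n$. The additive error is then at most a constant, depending on $\alpha$, times $\min\{m\ell,n^{1/3}\ell^{2/3}\}\lesssim\bar\Psi$.

(ii) Let $A(t)=\int_0^t\lambda_u\,du$. By the time-change theorem (Brémaud 1981), a simple point process with continuous compensator $A$ can be written as $N(A(t))$ for a unit-rate Poisson process $N$, on an enlarged space if necessary. Represent both sales processes in this way. Draw one $N$, and then draw each system from its conditional law given $N$. Both marginal laws are preserved.

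Poisson tail bounds at integer endpoints, a union bound, and monotonicity give, with probability $1-O(n^{-3})$,
$$|N(v)-N(u)-(v-u)|\le\frac\alpha2(v-u)+\mathscr C_\alpha\ell\quad\text{for all }0\le u\le v\le\bar Kn.$$
Apply this between $A(t)$ and $\tilde A(t)$. Then use $|\tilde A-A|\le|\tilde S-S|+|\tilde M-M|$ and enlarge $\mathscr C_\alpha$. □

### Final Performance Analysis

Couple $\pi^\uparrow$ with an arbitrary policy that knows demand, as in Lemma 7(ii). Work on the intersection of $\mathcal E$ with the events of Lemma 7, applying part (i) to each policy. This intersection has probability $1-O(n^{-3})$. Hidden constants below do not depend on $\alpha$.

The function $w$ is nonincreasing and bounded. Also, $(p_t-q_t)^2\le2D(\lambda_t,\mu_t)/(a\underline K^2)$, and likewise for the competitor. Summation by parts and Lemma 7(i) give
$$|I_k|+|\tilde I_k|\lesssim\alpha(Q+\tilde Q)+\mathscr C_\alpha\bar\Psi.\tag{B12}$$

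Let $d_k=|\tilde S(\tau_k)-S(\tau_k)|$ and $\Sigma=\sum_ky_kd_k$. From (B10), (B12), and Lemma 7(ii),
$$|\tilde\Phi_k-\Phi_k|\lesssim Q+\tilde Q+\alpha(d_k+\Sigma)+\mathscr C_\alpha\bar\Psi.$$
If $j(k)=S$, then $d_k\le|s_k|+|\tilde s_k|$. If $j(k)=R$, the definition of $\Phi_k$ and (B8) give
$$\sigma d_k\le(|s_k|+|\tilde s_k|)/\sigma+|\tilde\Phi_k-\Phi_k|.$$
For small $\alpha$, both cases imply
$$d_k\lesssim|s_k|+|\tilde s_k|+Q+\tilde Q+\alpha\Sigma+\mathscr C_\alpha\bar\Psi.$$
Multiply by $y_k$, sum over $k$, and absorb the term $\alpha\Sigma$. The result is $\Sigma\lesssim Q+\tilde Q+\mathscr C_\alpha\bar\Psi$.

By Lemma 7(ii) and (B12), the last three terms of (B11) total $O(\alpha(Q+\tilde Q)+\mathscr C_\alpha\bar\Psi)$. Fix $\alpha$ so small that the coefficient of $\tilde Q$ in this bound is at most $\sigma$. With (B9), we obtain
$$\tilde\Pi\le\Phi_m+C+O(\bar\Psi).\tag{B13}$$

It remains to restore the inventory limit. Let $R^\circ$ be the revenue of $\pi^\uparrow$ from its first $C$ sales. Since $S(n)\ge C$ and prices are at most one,
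$$R^\circ\ge R(n)-(S(n)-C)=\Phi_m+C.$$
Apply (B11) once more, with an optimal deterministic path as the competitor. For that path, $\tilde M=0$ and $\tilde\Pi=J^d$. Since $|M(\tau_i)|\le e(n)$ and $Q+|I_m|\lesssim\bar\Psi\le\sqrt{n\ell}$, we get
$$R^\circ\ge J^d-O(\sqrt{n\ell}).$$
By Assumption 3, $R^\circ$ is at least every revenue target when $n$ is large. Every sales target is at most $C$. Stopping after $C$ sales therefore creates no new shortfall. With Lemma 4(iii), this proves the statement about missed milestones.

On the event under consideration, the real payoff of $\pi^\uparrow$ is at least $R^\circ-O(\ell^2)$. By (B13), this is at least $\tilde\Pi-O(\bar\Psi)$. On the complementary event, the two payoffs differ by $O(n^2)$, which contributes $O(1/n)$ in expectation. Taking expectations and then the supremum over competitors gives $J^*-J^{\pi^\uparrow}\lesssim\bar\Psi$. □
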